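# Countable Blackwell supports of positive hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a hidden Markov measure on $K^{\mathbb Z}$ given by $d\times d$ matrices whose non-zero rows are strictly positive. We determine when the support of its Blackwell measure is countable, and show that for rational matrices this can be decided in polynomial time. The weaker property that the Blackwell measure is purely atomic is undecidable, already for $d=4$. A countable support has Cantor–Bendixson rank at most $2^{O(d\log d)}$, and we construct models in which the rank is $2^{d-1}$. This is the largest possible value when the matrices of rank at least two share a positive right eigenvector. The same arguments show that the largest Cantor–Bendixson rank of a countable self-affine set in $\mathbb R^n$ is $2^n$.

## I. Introduction

In this paper we ask which hidden Markov models have a Blackwell measure with countable support, and how complicated such a support can be. The question comes from the work of Marchand, Mulherkar and Nachtergaele [1]. For a noise model in which all output symbols but one are unambiguous, they showed that the support consists of finitely many sequences and their common limit. This description is the basis of their entropy rate formula.

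The entropy rate $H(\mu)$ of a stationary process is the limiting Shannon entropy per symbol. For a hidden Markov process, Blackwell [2] expressed it as
$$H(\mu)=-\int_{\mathcal W}\sum_{a\in K}p_a(\nu)\log p_a(\nu)\,\phi(d\nu).$$
Here $\mathcal W$ is the simplex of distributions of the hidden state, and $p_a(\nu)$ is the probability of the output $a$. The Blackwell measure $\phi$ is the law of the conditional distribution of the state given the past outputs. The integral is a series when $\phi$ is purely atomic, and in particular when the closed support $\Delta$ of $\phi$ is countable. The complexity of a countable compact set $F$ is measured by its Cantor–Bendixson rank $\operatorname{cb}(F)$, the number of times the isolated points must be removed before nothing remains. In [1] one has $\operatorname{cb}(\Delta)\le2$.

Fannes, Nachtergaele and Slegers [3] described $\Delta$ as the closure of an orbit of projective maps. Han and Marcus studied unambiguous symbols in [4], and the support for binary chains in symmetric noise in [5]. Finite, countable and uncountable examples are discussed in [6]. For attractors of general contractions the rank is not bounded: Nowak [7] obtained arbitrarily large countable ordinals with two contractions on the line (see also [8]). Attractors of non-invertible affine maps have been studied for their dimension [9]. We know of no earlier general criterion for the countability of $\Delta$, or bound on its rank.

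We assume throughout that the non-zero rows of the $d\times d$ matrices of the model are strictly positive. This covers a chain with positive transition matrix observed through any memoryless channel. We prove the following.

1. The support is countable if and only if finitely many inequalities between spectral radii hold. For rational matrices they can be tested in polynomial time.
2. A countable support has rank at most $\sum_{i<d}\binom{d(d-1)/2}{i}$. For the affine models defined below, which include those of [1], the bound improves to $2^{d-1}$, and this is attained.
3. No algorithm decides whether $\phi$ is purely atomic, even for rational matrices with $d=4$.

We do not determine the exact largest rank for models that are not affine.

Section II fixes the notation. Section III characterizes countability by fixed points and derives the spectral inequalities. The main theorem is proved in Section IV. Section V treats the two decision problems and self-affine sets, and ends with examples.

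## II. Setup

### A. Manifestly positive algebraic measures

Let $K$ be a finite alphabet and $d\ge2$. Let $(E_a)_{a\in K}$ be non-negative $d\times d$ matrices whose sum $E$ is stochastic. Write $\sigma$ for the vector of ones and $\tau$ for a stationary distribution of $E$. As in [3], these data define the measure
$$\mu(a_1\cdots a_n)=\langle\tau|E_{a_1}\cdots E_{a_n}\sigma\rangle .$$

*Assumption 1:* No $E_a$ is zero, and every row of every $E_a$ is either zero or strictly positive.

Then $E$ and $\tau$ are strictly positive. For a memoryless channel, $E_a$ is a diagonal matrix times $E$. In general the output may depend on the whole transition, as it does in the models we construct in Section V.

We call the model *affine* if some strictly positive vector $f$ satisfies $E_af=\lambda_af$ for every $E_a$ of rank at least two. The model of [1] is affine, because $E_0$ is strictly positive and the other matrices have rank one.

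### B. The measure $\phi$ and its support

Put $V=\mathbb R^d$ and $M_a=E_a^*$, and for strictly positive $\nu\in\mathcal W$ let
$$\Gamma_a\nu=M_a\nu/\langle\sigma|M_a\nu\rangle .$$
For a word $w=a_1\cdots a_n$ we write $M_w=M_{a_1}\cdots M_{a_n}$, and similarly for other families of maps. The empty word gives the identity.

Let $C$ be the convex hull of the normalized non-zero rows of the $E_a$. It is a compact set of strictly positive vectors, and every $\Gamma_a$ takes its values in $C$. By Birkhoff's theorem [10], each $\Gamma_a$ is a strict contraction in the Hilbert metric. Hence
$$\Gamma_aC\subset C,\qquad \max_{|w|=n}\operatorname{diam}\Gamma_wC\to0 .\tag{1}$$

Let $\Omega=K^{\mathbb N}$. For $X\subset\Omega$ put $wX=\{w\omega:\omega\in X\}$ and $w^{-1}X=\{\omega:w\omega\in X\}$. By (1), the limit
$$\pi(\omega)=\lim_n\Gamma_{\omega_1\cdots\omega_n}\nu$$
exists and does not depend on $\nu\in C$. The map $\pi$ is continuous, and $\pi(w\omega)=\Gamma_w\pi(\omega)$. For a non-empty word $u$, the point $x_u=\pi(uuu\cdots)$ is the unique fixed point of $\Gamma_u$ in $C$.

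The past outputs, listed from the most recent one, have the law
$$\Pr(w\Omega)=\langle\sigma|M_w\tau\rangle>0\tag{2}$$
on $\Omega$, and $\phi$ is the image of this law under $\pi$. Therefore $\Delta=\pi(\Omega)$.

We write $F'$ for the set of accumulation points of a set $F$, and $F^{(k)}$ for the iterates. Thus $\operatorname{cb}(F)\le k$ means $F^{(k)}=\emptyset$. A compact metric space with this property is countable.

### C. Secants and sections

To compare points of $C$ we use a real vector space $L$ of dimension $D$, linear maps $L_a$ on $L$, and an alternating bilinear map $[\cdot,\cdot]:V\times V\to L$. We require
$$[M_ax,M_ax']=L_a[x,x'],\qquad [x,x']\ne0\ \text{ for distinct }x,x'\in C.\tag{3}$$

One can always take $L=\Lambda^2V$, $[x,x']=x\wedge x'$ and $L_a=\Lambda^2M_a$, so that $D=\binom d2$. For an affine model there is a choice with $D=d-1$:
$$L=f^\perp,\qquad [x,x']=\langle f|x\rangle x'-\langle f|x'\rangle x .$$
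In this case $L_a=0$ if $M_a$ has rank one, and $L_a=\lambda_aM_a|_L$ otherwise.

For $X\subset\Omega$ let
$$S(X)=\operatorname{span}\{[\pi(\omega),\pi(\omega')]:\omega,\omega'\in X\}.$$
This space depends only on the linear span of $\pi(X)$. It vanishes exactly when $\pi$ is constant on $X$, and $S(wX)=L_wS(X)$.

A *section* is a quotient $Q=N/N'$, where $N'\subsetneq N$ are subspaces of $L$ invariant under all $L_a$. The induced maps are denoted by $Q_w$. The section is *null* if $Q_a=0$ for all $a\in K$. It is *homogeneous* if it is a direct sum of isomorphic irreducible modules.

For a homogeneous section, the algebra spanned by the $Q_w$ is simple by Wedderburn's theorem. So for every word $e$,
$$Q_e\ne0\ \Longrightarrow\ I\in\operatorname{span}\{Q_{vev'}:v,v'\text{ words}\}.\tag{4}$$

A *complete system* consists of a chain of invariant subspaces $0=N_0\subsetneq\cdots\subsetneq N_\ell=L$ and, for each $j\ge1$, finitely many homogeneous sections $N_j/N'$ whose denominators $N'$ intersect in $N_{j-1}$. A composition series is an example.

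## III. Countability of the support

We begin with a criterion that extends the description of the support in [1].

**Proposition III.1.** *Under Assumption 1 the following are equivalent.*

(a) *$\Delta$ is countable.*

(b) *If $u,v$ are non-empty words such that $M_u$ and $M_v$ have the same range and are both one-to-one on it, then $x_u=x_v$.*

(c) *Every point of $\Delta$ has the form $\Gamma_wx_u$.*

*Proof.* Clearly (c) implies (a).

Suppose (b) fails for $u,v$ with common range $U$. Replacing the words by high powers, we may assume that $\Gamma_uC$ and $\Gamma_vC$ are disjoint. These sets lie in $U\cap C$, on which both maps are one-to-one. Hence different infinite concatenations of $u$ and $v$ have different images under $\pi$. Thus (a) implies (b).

Assume (b), fix $\omega$, and put $M_{n,m}=M_{\omega_{n+1}\cdots\omega_m}$. For large $m$ the range of $M_{n,m}$ is a non-zero space $U_n$ independent of $m$. We have $M_{n,m}U_m=U_n$ for all $m\ge n$. So $\dim U_n$ is non-decreasing, and equals some $r$ for all $n\ge n_0$. For these $n$, let $\xi_n$ span $\Lambda^rU_n$.

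For large $m$ there is a functional $\zeta_m$ on $\Lambda^rV$ with
$$\Lambda^rM_{n_0,m}=\zeta_m(\cdot)\,\xi_{n_0}.$$
The map $M_{n_0,m}$ is one-to-one on $U_n$ exactly when $\zeta_m(\xi_n)\ne0$. In particular $\zeta_m(\xi_m)\ne0$.

The spaces $\operatorname{span}\{\zeta_m:m\ge n\}$ decrease with $n$. Fix $n$ so large that they have become constant. Then $\zeta_n$ belongs to all of them, so $\zeta_m(\xi_n)\ne0$ for infinitely many $m$. For all large such $m$, the map $M_{n,m}$ has range $U_n$. It is also one-to-one on $U_n$, being a right factor of $M_{n_0,m}$.

By (b), the corresponding words $\omega_{n+1}\cdots\omega_m$ have one common fixed point $x_u$. By (1), this point is $\pi(\omega_{n+1}\omega_{n+2}\cdots)$. Hence $\pi(\omega)=\Gamma_{\omega_1\cdots\omega_n}x_u$, which proves (c). ∎

Condition (b) involves infinitely many words, so we look for a finite test. Let $Q=N/N'$ be a non-null homogeneous section. Applying (4) to a letter and taking traces, we find a non-empty word $u$ with $\operatorname{tr}Q_u\ne0$. Fix such a word and let $I_u=\bigcap_n\operatorname{ran}Q_u^n$, which is non-zero. Define
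$$T=\operatorname{span}\{Q_vy\otimes M_vx_u:\ y\in I_u,\ v\text{ a word}\}\subset Q\otimes V .$$
Let $T_2\subset Q\otimes Q\otimes L$ be the span of the image of $T\times T$ under the bilinear map
$$(y\otimes x,\ y'\otimes x')\mapsto y\otimes y'\otimes[x,x'].$$
Finally, let $\Sigma_Q\subset Q^{\otimes3}$ be the image of $T_2\cap(Q\otimes Q\otimes N)$ under the projection $N\to Q$ in the last factor. By (3), all three spaces are invariant under the action of the letters.

Give $Q$ a Euclidean norm. For an invariant subspace $\Sigma\subset Q^{\otimes3}$ put
$$\rho(\Sigma)=\lim_{n\to\infty}\Big(\sum_{|w|=n}\big\|Q_w^{\otimes3}|_\Sigma\big\|^2\Big)^{1/n}.$$
The test is the inequality
$$\rho(\Sigma_Q)<\rho(Q^{\otimes3}).\tag{5}$$

The next lemma is a form of the Gibbs property of irreducible matrix products [11]. A similar strict inequality appears in [9, Lemma 2.9]. We give a direct proof.

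**Lemma III.2.** *Let $Q$ be non-null and homogeneous, and let $\Sigma\subset Q^{\otimes3}$ be invariant.*

(i) *If $y^{\otimes3}\in\Sigma$ for some $y\ne0$, then $\rho(\Sigma)=\rho(Q^{\otimes3})$.*

(ii) *If $Q_e^{\otimes3}\Sigma=0$ for some word $e$ with $Q_e\neq0$, then $\rho(\Sigma)<\rho(Q^{\otimes3})$.*

*Proof.* Suppose first that $Q$ is irreducible. The sums of sixth powers of linear forms on $Q$ form a closed pointed convex cone, which is preserved by $G\mapsto\sum_aG\circ Q_a$. By the Perron–Frobenius theorem for cones, it contains an eigenvector $G$, with eigenvalue $\lambda\ge0$. Thus
$$\sum_{|w|=n}G(Q_wy)=\lambda^nG(y).\tag{6}$$
The zeros of $G$ form a proper invariant subspace, so $G(y)$ is comparable to $\|y\|^6$. Also $\lambda>0$, since $Q$ is not null. For homogeneous $Q$, adding copies of $G$ over the irreducible summands gives a function with the same properties.

Applying (6) to a basis of $Q$ gives $\rho(Q^{\otimes3})=\lambda$. Applying it to the vector $y$ of (i) gives $\rho(\Sigma)\ge\lambda$, which proves (i).

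For (ii), use (4) to choose $m\ge1$ such that the maps $Q_{ev}$ with $|ev|\le m$ have no non-zero common null vector. Take $n=m$ in (6). The words ending in $ev$ contribute $\lambda^{m-|ev|}G(Q_{ev}y)$. So the words containing $e$ contribute a positive amount for each $y\ne0$. By compactness they contribute at least $c\lambda^mG(y)$, for a constant $c>0$.

Iterating, the words of length $km$ that avoid $e$ contribute at most $(1-c)^k\lambda^{km}G(y)$. Every other word annihilates $\Sigma$, because $\Sigma$ is invariant. Hence $\rho(\Sigma)\le(1-c)^{1/m}\lambda$. ∎

For a section $Q$, let $X_Q$ be the compact set of $\omega$ such that $Q_w\ne0$ for every prefix $w$ of $\omega$.

**Lemma III.3.** *If $\Delta$ is countable, then (5) holds for every non-null homogeneous section $Q$.*

*Proof.* The set $X_Q$ contains $uuu\cdots$, and it is a countable union of the closed sets $X_Q\cap\pi^{-1}(z)$. By Baire's theorem there are a word $e$ and a point $z$ with
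$$\emptyset\ne X_Q\cap e\Omega\subset\pi^{-1}(z).$$
In particular $Q_e\ne0$.

Let $y\in I_u$ and suppose $Q_{ev}y\ne0$. Then $evuuu\cdots\in X_Q$, so $\Gamma_{ev}x_u=z$. It follows that $(Q_e\otimes M_e)T\subset Q\otimes z$. Since $[z,z]=0$, the word $e$ annihilates $T_2$, and hence $\Sigma_Q$. Now apply Lemma III.2(ii). ∎

## IV. The rank of a countable support

In this section we show that (5) forces $\Delta$ to have finite rank. Fix a complete system, with chain $(N_j)$.

For a linear functional $\eta$ on $N_j$ put $\eta_w=\eta\circ L_w|_{N_j}$. Let $X_\eta$ be the set of $\omega$ such that $\eta_w\ne0$ for every prefix $w$. We call $\eta$ *silent* if it vanishes on $S(X_\eta)\cap N_j$. Since $wX_{\eta_w}=X_\eta\cap w\Omega$, every $\eta_w$ is silent when $\eta$ is.

**Lemma IV.1.** *Suppose (5) holds for every non-null section of the complete system. Then each $N_{j-1}$ is the common kernel of $\dim(N_j/N_{j-1})$ silent functionals on $N_j$.*

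*Proof.* It suffices to show, for each section $Q=N_j/N'$ of the system, that $N'$ is an intersection of kernels of silent functionals. Write $\bar s$ for the class of $s\in N_j$ in $Q$. If $Q$ is null, every functional vanishing on $N'$ has $X_\eta=\emptyset$ and is silent.

Suppose $Q$ is not null. Let $e$ be any word for which $Q_e$ has the least non-zero rank, and let $J=\operatorname{ran}Q_e$. We claim that
$$J\otimes\pi(e\omega)\subset T\quad\text{whenever }e\omega\in X_Q.\tag{7}$$
Choose $m$ with $\operatorname{ran}Q_u^m=I_u$, and let $w$ be a prefix of $\omega$. By (4), some word $v$ satisfies $Q_{ewvu^m}\ne0$. The range of this map lies in $J$, and equals $J$ by minimality. Thus $Q_{ewv}I_u=J$, and so $J\otimes\Gamma_{ewv}x_u\subset T$. Letting $|w|\to\infty$ and using (1) gives (7).

By (7),
$$J\otimes J\otimes L_eS(e^{-1}X_Q)\subset T_2 .$$
Let $s\in S(e^{-1}X_Q)\cap N_j$ and put $y=Q_e\bar s\in J$. Then $y^{\otimes3}\in\Sigma_Q$. By (5) and Lemma III.2(i), $y=0$.

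Now let $\eta(s)=\xi(Q_e\bar s)$, where $\xi$ is any functional on $Q$. We have $X_\eta\subset e^{-1}X_Q$, so $\eta$ is silent by the preceding paragraph. Every non-zero $Q_{ev}$ also has the least non-zero rank, so $e$ may be replaced by $ev$. By (4), the functionals obtained in this way have common kernel $N'$. ∎

We next define a relative version of the derived set. For a closed set $X\subset\Omega$ and a subspace $Z\subset L$, put
$$\partial_ZX=\{\omega\in X:\ S(X\cap w\Omega)\not\subset Z\text{ for every prefix }w\text{ of }\omega\}.$$
This set is closed. Let $r_Z(X)$ be the least integer $k$ with $\partial_Z^kX=\emptyset$, or $\infty$ if there is none.

**Lemma IV.2.** *Let $X\subset\Omega$ be closed.*

(i) *If $r_{\{0\}}(\Omega)\le k$, then $\operatorname{cb}(\Delta)\le k$.*

(ii) *If $L_w(Z'\cap S(X))\subset Z$, then $r_Z(wX)\le r_{Z'}(X)$.*

(iii) *Let $Y\subset X$ be closed. If every $\omega\in X\setminus Y$ has a prefix $w$ with $r_Z(X\cap w\Omega)\le m$, then $r_Z(X)\le m+r_Z(Y)$.*

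*Proof.* The operation $\partial_Z$ is monotone and commutes with intersection with a cylinder.

(i) Let $z\in\pi(X)'$. By compactness there is a convergent sequence in $X$ whose images are distinct and tend to $z$. Its limit lies in $\partial_{\{0\}}X$. So $\pi(X)'\subset\pi(\partial_{\{0\}}X)$, and we iterate from $X=\Omega$.

(ii) Let $X_1\subset X$ be closed. If $S(X_1\cap v\Omega)\subset Z'$, then $S(wX_1\cap wv\Omega)\subset Z$. Hence $\partial_Z(wX_1)\subset w\,\partial_{Z'}X_1$, and we iterate.

(iii) The hypothesis gives $\partial_Z^mX\subset Y$. ∎

Say that $X$ has *width at most $k$* if, for every word $w$, the span of $\pi(w^{-1}X)$ has dimension at most $k+1$. Say that $Z$ has *cost at most $m$* if it is the common kernel in some $N_j$ of silent functionals $\eta^1,\dots,\eta^i$ on $N_j$, where
$$i+\dim(L/N_j)\le m .$$
We allow $i=0$, in which case $Z=N_j$. Put $B(m,k)=\sum_{i=0}^k\binom mi$.

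**Lemma IV.3.** *Under the hypothesis of Lemma IV.1, if $X$ is closed of width at most $k$ and $Z$ has cost at most $m$, then $r_Z(X)\le B(m,k)$.*

*Proof.* We use induction on $m$. If $Z=L$ or $k=0$, then $S(X)\subset Z$ and $r_Z(X)\le1$. This includes the case $m=0$.

In the remaining cases we may assume $i\ge1$. Indeed, if $Z=N_j\ne L$, Lemma IV.1 describes $Z$ inside $N_{j+1}$ at the same cost.

Put $\eta=\eta^i$. For each word $w$, let $Z_w$ be the common kernel in $N_j$ of $\eta^1_w,\dots,\eta^{i-1}_w$. It has cost at most $m-1$. Define the closed set
$$Y=\{\omega\in X:\ \eta_w\text{ does not vanish on }S(w^{-1}X)\cap N_j\text{ for any prefix }w\text{ of }\omega\}.$$

Let $\omega\in X\setminus Y$, and choose a prefix $w$ for which $\eta_w$ vanishes on $S(w^{-1}X)\cap N_j$. Then $L_w(Z_w\cap S(w^{-1}X))\subset Z$. The set $w^{-1}X$ has width at most $k$. So Lemma IV.2(ii) and induction give
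$$r_Z(X\cap w\Omega)\le r_{Z_w}(w^{-1}X)\le B(m-1,k).$$

We claim that $Y$ has width at most $k-1$. Suppose $w^{-1}Y\ne\emptyset$. Since $Y\subset X_\eta$, we have $w^{-1}Y\subset X_{\eta_w}$. The silent functional $\eta_w$ therefore vanishes on $S(w^{-1}Y)\cap N_j$. By the definition of $Y$, it does not vanish on $S(w^{-1}X)\cap N_j$. Hence $\pi(w^{-1}Y)$ spans a strictly smaller space than $\pi(w^{-1}X)$, as claimed.

Silence of $\eta$ also gives $Z_\emptyset\cap S(Y)\subset Z$, where $\emptyset$ denotes the empty word. Thus
$$r_Z(Y)\le r_{Z_\emptyset}(Y)\le B(m-1,k-1).$$
By Lemma IV.2(iii),
$$r_Z(X)\le B(m-1,k)+B(m-1,k-1)=B(m,k).\qquad∎$$

**Theorem IV.4.** *Under Assumption 1, for any complete system and any choice of the words $u$, the following are equivalent.*

(a) *$\Delta$ is countable.*

(b) *Inequality (5) holds for every non-null section of the system.*

(c) *$\operatorname{cb}(\Delta)\le B(D,d-1)$.*

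*In particular, a countable support satisfies*
$$\operatorname{cb}(\Delta)\le\sum_{i=0}^{d-1}\binom{d(d-1)/2}{i}=2^{O(d\log d)},$$
*and it satisfies $\operatorname{cb}(\Delta)\le2^{d-1}$ if the model is affine.*

*Proof.* Lemma III.3 shows that (a) implies (b). The set $\Omega$ has width at most $d-1$, and $N_0=\{0\}$ has cost at most $D$. So (b) implies (c) by Lemmas IV.3 and IV.2(i). A set of finite rank is countable, so (c) implies (a). The two bounds follow by taking $D=\binom d2$ and $D=d-1$. ∎

## V. Deciding countability and atomicity

In this section we turn (5) into an algorithm and show that no algorithm exists for atomicity. We use the standard facts that root isolation, linear algebra and comparison of real algebraic numbers take polynomial time over number fields of polynomially bounded degree [12], [13]. The decomposition of the algebra below follows the approach of Friedl and Rónyai [14].

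**Theorem V.1.** *Given rational matrices satisfying Assumption 1, one can decide whether $\Delta$ is countable in time polynomial in the size of the input.*

*Proof.* Take $L=\Lambda^2V$. The invariant subspace generated by given vectors is found by applying the letters repeatedly and discarding dependent vectors. Only words shorter than the dimension occur, so this takes polynomial time.

In this way we find a basis of the rational algebra $\mathcal A$ spanned by the $L_w$. By Dickson's criterion its radical is
$$\mathcal R=\{A\in\mathcal A:\operatorname{tr}(AA')=0\text{ for all }A'\in\mathcal A\}.$$
Let the chain $(N_j)$ consist of the distinct spaces $\mathcal R^iL$, $i\ge0$. Its successive quotients are modules over the semisimple algebra $(\mathcal A/\mathcal R)\otimes\mathbb R$.

Let $c_0,\dots,c_{s-1}$ be a basis of the centre of $\mathcal A/\mathcal R$. The centre has $s$ distinct homomorphisms to $\mathbb C$. Any two of them agree on $\theta=\sum_it^ic_i$ for fewer than $s$ values of $t$. Trying the integers $0\le t\le s^3$, we therefore find a $\theta$ whose minimal polynomial has degree $s$, so that $\theta$ generates the centre.

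The simple components of $(\mathcal A/\mathcal R)\otimes\mathbb R$ correspond to the monic irreducible real factors $P$ of this polynomial. The element $P(\theta)$ is zero in its own component and invertible in the others. Hence the non-zero quotients
$$N_j/\big(N_{j-1}+P(\theta)N_j\big)$$
form a complete system, with at most $D$ sections.

We treat each non-null section $Q$ separately. The coefficients of $P$ generate a field of degree at most $s^2$. The span of the $Q_w$ with $w$ non-empty has a basis of words of length at most $D^2$, found as above. It contains $I$ by (4), so some basis word $u$ has non-zero trace. The point $x_u$ is the Perron eigenvector of $M_u$, and is defined over a field of degree at most $d$. Thus $T$, $T_2$ and $\Sigma_Q$ are computed by linear algebra of polynomial size, over a field of degree at most $ds^2$.

Let $R_a$ be the matrices of the letters on a non-zero invariant subspace $\Sigma\subset Q^{\otimes3}$. The map $\Phi(G)=\sum_aR_aGR_a^*$ preserves positive semidefinite matrices, and $\operatorname{tr}\Phi^n(I)$ is the sum of the squared Frobenius norms of the $R_w$ with $|w|=n$. So $\rho(\Sigma)$ is the largest real eigenvalue of $\sum_aR_a\otimes R_a$, as in [15]. Testing (5) is therefore a comparison of two real algebraic numbers of polynomial size. Theorem IV.4 completes the proof. ∎

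**Corollary V.2.** *Let $F\subset\mathbb R^n$ be the attractor of finitely many affine contractions, not necessarily invertible. If $F$ is countable, then $\operatorname{cb}(F)\le2^n$. For rational maps, countability of $F$ is decidable in polynomial time.*

*Proof.* Represent $z\mapsto A_az+b_a$ by $M_a(t,z)=(t,A_az+tb_a)$ on $\mathbb R^{n+1}$. Take $\sigma=f=(1,0,\dots,0)$, and let $C$ be a large ball in the hyperplane $t=1$. Then (1) and (3) hold, and these are the only properties of the model used in Sections III and IV. The proof of Theorem V.1 also applies, with $x_u$ now rational. ∎

We turn to the atoms of $\phi$.

**Lemma V.3.** *Under Assumption 1, $\phi$ is purely atomic if some $\Gamma_e$ is constant on $\Delta$. Otherwise $\phi$ has no atoms.*

*Proof.* For each $m$ there is $c>0$ such that $M_v\tau\ge c\tau$ whenever $|v|=m$. By (2),
$$\Pr(wv\Omega)\ge c\Pr(w\Omega)\quad\text{for all }w.\tag{8}$$
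Suppose $\Gamma_e$ is constant on $\Delta$. By (8), almost every $\omega$ contains $e$. For such $\omega$, the point $\pi(\omega)$ is determined by a finite prefix. So $\phi$ is carried by a countable set.

Suppose no $\Gamma_w$ is constant on $\Delta$. Choose a basis of $\operatorname{span}\Delta$ from $\Delta$. By (1), there are words $v_1,\dots,v_s$ of a common length $m$ such that any choice of one point from each $\Gamma_{v_i}\Delta$ is again a basis.

Fix $z$. For every $w$ there is an $i$ with $z\notin\Gamma_{wv_i}\Delta$. Otherwise $M_w$ would map a basis into $\mathbb Rz$, and $\Gamma_w$ would be constant on $\Delta$. By (8), the probability that $z\in\Gamma_{\omega_1\cdots\omega_{km}}\Delta$ is at most $(1-c)^k$. Hence $\phi(\{z\})=0$. ∎

From now on we use the coordinates $(t,z)$ on $\mathbb R^d$ given by $t=\langle\sigma|\nu\rangle$ and $z_i=\nu_i-t/d$ for $1\le i<d$. Points of $\mathcal W$ have $t=1$ and $\|z\|_1\le2$. A point $(1,z)$ with $\|z\|_1<1/d$ is strictly positive.

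**Theorem V.4.** *No algorithm decides, given a finite family of strictly positive rational $4\times4$ matrices with stochastic sum, whether $\phi$ is purely atomic.*

*Proof.* Let $(\alpha_i,\beta_i)$, $1\le i\le m$, be pairs of words over $\{1,2\}$. The modified Post correspondence problem asks whether
$$\alpha_1\alpha_{i_1}\cdots\alpha_{i_n}=\beta_1\beta_{i_1}\cdots\beta_{i_n}$$
for some $n\ge0$ and some indices. It is undecidable [16]. We encode it by matrices in the manner of Paterson [17].

The map $\operatorname{val}(\alpha)=\sum_k\alpha(k)3^{k-1}$ is one-to-one on words over $\{1,2\}$. Define invertible maps on $\mathbb R^3$ by
$$B_iz=\big(3^{|\alpha_i|}z_1,\ 3^{|\beta_i|}z_2,\ z_3+\operatorname{val}(\alpha_i)z_1-\operatorname{val}(\beta_i)z_2\big).$$
Acting on $(3^{|\alpha|},3^{|\beta|},\operatorname{val}\alpha-\operatorname{val}\beta)$, the map $B_i$ appends $\alpha_i$ to $\alpha$ and $\beta_i$ to $\beta$. Put $b=B_1(1,1,0)$. The instance has a solution exactly when $(B_vb)_3=0$ for some word $v$ over $\{1,\dots,m\}$.

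Take $K=\{1,\dots,m,+,-\}$ and
$$M_i(t,z)=\frac{(t,\ \epsilon B_iz)}{m+2},\qquad M_\pm(t,z)=\frac{(t\pm\epsilon z_3,\ \epsilon tb)}{m+2}.$$
These matrices are strictly positive for a small rational $\epsilon>0$, which can be computed. Their sum preserves $t$, so $E$ is stochastic.

Both maps $M_\pm$ have range $U=\{(t,sb):t,s\in\mathbb R\}$. This plane contains the two points $x_1=(1,0)$ and $\Gamma_+x_1=(1,\epsilon b)$ of $\Delta$. For a word $v$ over $\{1,\dots,m\}$, the map $M_\pm M_v$ sends $(t,sb)$ to a constant multiple of
$$\big(t\pm\epsilon^{|v|+1}s(B_vb)_3,\ \epsilon tb\big).$$
So it is a bijection of $U$ exactly when $(B_vb)_3\ne0$.

If the instance has a solution, some $M_+M_vM_+$ has rank one. If it has none, every $M_w$ is one-to-one on $U$, so no $\Gamma_w$ is constant on $\Delta$. By Lemma V.3, $\phi$ is purely atomic exactly when the instance has a solution. ∎

We conclude with two examples. The second shows that the bounds $2^{d-1}$ and $2^n$ are attained.

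### 1) Example 1

In the model of [1], every $M_a$ with $a\ne0$ has rank one. Hence $\partial_{\{0\}}\Omega\subset\{000\cdots\}$, and Lemma IV.2(i) recovers $\operatorname{cb}(\Delta)\le2$.

Suppose instead that a model satisfying Assumption 1 has one matrix of rank one, and two invertible matrices with different fixed points. Then $\phi$ is purely atomic by Lemma V.3, while $\Delta$ is uncountable by Proposition III.1. So the properties in Theorems V.1 and V.4 are different.

### 2) Example 2

Let $n=d-1$ and $\epsilon=1/(4d)$. Define contractions of $\mathbb R^n$, with the norm $\|\cdot\|_1$, by $\gamma_0(z)=\epsilon z$ and
$$\gamma_k(z)=\epsilon\,(0,\dots,0,\ 1+z_1+\dots+z_{k-1},\ z_{k+1},\dots,z_n),\qquad1\le k\le n,$$
where the sum stands in position $k$. Let $F$ be their attractor.

**Proposition V.5.** *The set $F$ is countable and $\operatorname{cb}(F)=2^n$. Moreover, $\{1\}\times F$ is the support $\Delta$ of a rational affine model that satisfies Assumption 1 and has $2d$ symbols.*

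*Proof.* A letter smaller than $k$ multiplies the $k$th coordinate by $\epsilon$, and a larger letter sets it to zero. So the $k$th coordinate of a point of $F$ is either $0$ or $\epsilon^m(1+z_1+\dots+z_{k-1})$, with $m\ge1$ and $z\in F$. By induction on $k$, each coordinate takes countably many values. Thus $F$ is countable, and $\operatorname{cb}(F)\le2^n$ by Corollary V.2.

For the lower bound we run the maps as a binary counter. For $1\le c<2^n$, let $k(c)\in\{1,\dots,n\}$ be the position of the lowest non-zero binary digit of $c$. Choose any integers $m_c\ge1$, and define points of $F$ by
$$z^0=0,\qquad z^c=\gamma_0^{m_c-1}\gamma_{k(c)}(z^{c-1}).$$
By induction, $z^c$ is supported on the positions of the non-zero digits of $c$. In particular, coordinate $k(c)$ of $z^{c-1}$ is zero. So the function $g(z)=z_1+\dots+z_n$ satisfies
$$g(z^c)=\epsilon^{m_c}\big(1+g(z^{c-1})\big).$$

Let $P_c$ be the set of sums of at most $c$ distinct positive powers of $\epsilon$. We have shown that $P_{2^n-1}\subset g(F)$. Since $P_{c-1}\subset P_c'$ and $P_0=\{0\}$, the set $g(F)^{(2^n-1)}$ is non-empty. Compactness gives $g(F)^{(k)}\subset g(F^{(k)})$ for every $k$. Hence $\operatorname{cb}(F)=2^n$.

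To obtain a model, define linear maps by
$$M_k(1,z)=\frac{(1,\gamma_k(z))}{d+1}\quad(0\le k\le n),\qquad M_{n+i}\,\nu=\frac{\nu_i\,(1,0)}{d+1}\quad(1\le i\le d).$$
The first $d$ matrices are strictly positive, because $\|\gamma_k(z)\|_1\le3\epsilon<1/d$ on $\mathcal W$. Each of the others has one strictly positive column and is otherwise zero. The sum preserves $t$, so Assumption 1 holds, and the model is affine with $f=\sigma$. The last $d$ symbols act as the constant map onto $(1,0)$, and $0\in F$. Therefore $\Delta=\{1\}\times F$. ∎

In this model the symbol $n+i$ has conditional probability $\nu_i/(d+1)$. Distinct points of $\Delta$ thus give distinct predictions of the next symbol, so the rank $2^{d-1}$ is a property of the observed process. We do not know whether a model that satisfies Assumption 1 and is not affine can have a countable support of larger rank.
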